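\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ReLU}{ReLU}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Learnability of Neural Networks under Positive Ricci Curvature\\ in Any Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks can be learned on a data manifold by covering it with samples, at a cost exponential in its intrinsic dimension $d$. We show that positive Ricci curvature removes this cost. On any unknown closed manifold in $\R^n$ with $\Ric\ge1$, networks of constant depth, arbitrary width and bounded spectral norms can be learned agnostically, to any fixed accuracy, from $d^{O(1)}$ samples in time $n\cdot d^{O(1)}$. The weights are worst case, and nothing is assumed about reach or covering numbers. Smooth activations need no further hypothesis, while ReLU needs a small random perturbation of the biases. The proof gives polynomial approximations, of degree independent of dimension and width, under every distribution that satisfies a log-Sobolev inequality. We also show that Lipschitz continuity does not explain the result: on the same manifolds, learning general Lipschitz functions takes $2^{d^{\Omega(1)}}$ samples. Under a cryptographic assumption, the result fails for unperturbed ReLU networks, and for smooth networks on a union of two such manifolds.
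\end{abstract}

\section{Introduction}

The manifold hypothesis is a common explanation for why neural networks can be learned in practice although they are hard to learn in the worst case. Kiani, Wang and Weber~\cite{kww} tested this explanation and asked which conditions on curvature and regularity make learning efficient. They showed that bounding the extrinsic curvature is not enough. They also showed that learning is easy when polynomially many samples form a fine net of the manifold, since one can then interpolate. Their main example is a manifold of positive Ricci curvature and constant intrinsic dimension $d$.

Interpolation needs exponentially many samples in $d$, and the same paper estimates $d$ to lie between $66$ and $596$ for classes of small images. It also treats the network as an arbitrary Lipschitz function. A geometric explanation of learnability should apply when the samples are far apart and the manifold cannot be reconstructed from them.

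Our question is therefore: \emph{Can curvature make neural networks learnable on an unknown manifold that is too large to cover?} We show that it can. Under a positive lower bound on the Ricci curvature, kernel regression learns networks of constant depth and bounded spectral norms to any fixed accuracy, with a number of samples that is polynomial in $d$ and independent of the ambient dimension and the widths. The hypothesis is intrinsic, so the embedding may be arbitrarily crumpled. The proof uses only a log-Sobolev inequality and a diameter bound, and so it also covers singular data sets whose pieces have different dimensions.

Three lower bounds mark the limits of this regime. General Lipschitz functions cannot be learned on these manifolds from polynomially many samples, so the layered structure of the target is essential. The perturbation that we require for ReLU networks cannot be dropped. Finally, learning is hard again once the data has two positively curved components.

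\section{Background}

\subsection{Basic Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letters $C,c$ denote absolute positive constants. For $z\in\R^m$ and $S\subseteq[m]$, the vectors $z_S$ and $z_{-S}$ hold the coordinates inside and outside $S$. We put $\partial_S=\prod_{j\in S}\partial_j$ and $S+j=S\cup\{j\}$.

For a polynomial $P$, a point $x$ and a random vector $X$, let
\[
|P|_x^2=\sum_\alpha\frac{(\partial^\alpha P(x))^2}{\alpha!}=\sum_{r\ge0}\frac{\|\nabla^rP(x)\|_F^2}{r!},\qquad [P]_X^2=\E\,|P|_X^2 .
\]
Let $\mathcal P_k(X)$ be the set of polynomials $P$ of degree at most $k$ such that $[P-a]_X\le k^k$ for some $a\in\R$.

\subsection{Learning Setting}
A network with $L$ hidden layers computes
\[
h^0=x,\qquad z^\ell=W_\ell h^{\ell-1}+b_\ell,\qquad h^\ell=\sigma(z^\ell),\qquad f(x)=v^\top h^L+b_{L+1}.
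\]
The activation acts coordinatewise. It may differ between neurons and is unknown to the learner.

\begin{definition}[Network classes]
For $B\ge1$, the class $\mathcal N_{L,B}$ consists of the networks with $1$-Lipschitz activations and $\|W_\ell\|,\|v\|\le B$. Widths and biases are unrestricted. Such a network is \emph{smooth} if its activations are $C^2$ with $|\sigma''|\le B$. Its \emph{$\eta$-perturbation} $f_\zeta$ has biases $b_\ell+\eta\zeta_\ell$ for $\ell\le L$, where $\zeta=(\zeta_1,\dots,\zeta_L)$ is a standard Gaussian vector, drawn once.
\end{definition}

The learner receives independent examples $(x,y)$ and is judged by $\err(g)=\|g(x)-y\|_2$. We assume $|y|\le R$ with $R\ge1$. The labels are otherwise arbitrary.

\paragraph{Manifold curvature restrictions.}
We call a compact, connected, smooth submanifold $\M\subset\R^n$ without boundary, of dimension $d\ge2$, \emph{positively curved} if its induced metric has $\Ric\ge1$. By Myers' theorem its diameter is at most $\pi\sqrt d$. The model case is the sphere of radius $\sqrt{d-1}$, whose coordinates are of order one. Covering it at unit scale takes $d^{\Omega(d)}$ points.

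The constant $1$ only fixes the units. The condition $\Ric\ge(d-1)K$ of~\cite{kww} reduces to ours by scaling, and the bound on the first layer then reads $\|W_1\|\le B\sqrt{(d-1)K}$.

\begin{definition}[Isoperimetric random vector]
A random vector $X$ is \emph{isoperimetric} if every $C^1$ function $g$ with $\E g(X)^2<\infty$ satisfies the log-Sobolev inequality
\[
\Ent\big(g(X)^2\big)\le2\,\E\|\nabla g(X)\|^2,\qquad\text{where }\Ent(V)=\E[V\log V]-\E V\log\E V .
\]
\end{definition}

By the Bakry--\'Emery theorem, a uniform point of a positively curved manifold is isoperimetric~\cite{bgl}.

\subsection{Related works}
Kernel methods learn networks under bounds on the norm of the input and on $\ell_1$-type norms of the weights~\cite{zlj,gkkt}, or under eigenvalue decay of the Gram matrix~\cite{gk}. Polynomial approximation under tail conditions on the input handles targets with few relevant directions or with small $\ell_1$-type norms~\cite{ckkms,ckls,kw}. In our setting these parameters grow with the dimension or the width. Our algorithm is the usual one in this literature. The new ingredient is the approximation theorem.

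Two lines of work are closest to ours. Daniely, Srebro and Vardi~\cite{dsv} give a polynomial-time approximation scheme for constant-depth networks with \emph{random} weights, under any distribution on the sphere fixed in advance. Our weights are arbitrary and may depend on the distribution. Bizeul and Klartag~\cite{bk} learn all Lipschitz functions under log-concave measures for which these functions have low-degree approximations. Such approximations were recently obtained for all strongly log-concave measures~\cite{slc}; see~\cite{cgmv} for related results on the hypercube. Distributions on curved manifolds are not log-concave, and Theorem~\ref{thm:hard}(a) shows that the corresponding learning statement is false for them.

Isoperimetry was advocated as a model of data by Bubeck and Sellke~\cite{bs}. Iterating a Poincar\'e-type inequality to bound a function by its expected derivatives is a technique from higher-order concentration~\cite{aw}. We iterate once per coordinate rather than once per derivative, which gives a substitute for the Hoeffding decomposition~\cite{hoeffding} for dependent variables. Our cryptographic lower bounds use the assumption of Daniely and Vardi~\cite{dv}, together with their device of switching off the signal near the boundaries of a discretization.

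\section{Learnability results}

\subsection{Positively curved regime}

\begin{theorem}[Learnability]\label{thm:learn}
Let $\epsilon,\eta,\delta\in(0,1/2]$. Let $x$ be uniform on an unknown positively curved manifold $\M\subset\R^n$ of dimension $d$, and let $f\in\mathcal N_{L,B}$. Polynomial kernel regression, with $T=\lceil R^4d^{\,k}\log(2/\delta)\rceil$ examples and time $n\cdot\poly(T)$, returns a function $\hat g$ with the following guarantees.
\begin{enumerate}
\item[(i)] If $f$ is smooth, then $\err(\hat g)\le\err(f)+\epsilon$ with probability at least $1-\delta$, where
\[k=(2B/\epsilon)^{2^{O(L)}}.\]
\item[(ii)] For arbitrary $1$-Lipschitz activations, including $\ReLU$, $\err(\hat g)\le\err(f_\zeta)+\epsilon$ with probability at least $1-\delta$ over the $\eta$-perturbation and the examples, where
\[k=\left(\frac{(2B)^L\log(1/\delta)}{\epsilon\eta}\right)^{O(L)}.\]
The labels may depend on $\zeta$; for instance, $y=f_\zeta(x)$.
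\end{enumerate}
\end{theorem}

When the labels come from the network, subtracting one observed label lets us take $R=\pi B^{L+1}\sqrt d$. For fixed $L,B,\epsilon,\eta,\delta$, the algorithm then uses $d^{O(1)}$ examples and time $n\cdot d^{O(1)}$. The theorem follows from an approximation result in which no dimension appears.

\begin{theorem}[Dimension-free approximation]\label{thm:approx}
Let $X$ be any isoperimetric random vector, $f\in\mathcal N_{L,B}$ and $\epsilon,\eta,\delta\in(0,1/2]$. With $k$ of the form given in the corresponding part of Theorem~\ref{thm:learn}:
\begin{enumerate}
\item[(i)] if $f$ is smooth, some $P\in\mathcal P_k(X)$ has $\|f(X)-P(X)\|_2\le\epsilon$;
\item[(ii)] with probability at least $1-\delta$ over $\zeta$, some $P\in\mathcal P_k(X)$ has $\|f_\zeta(X)-P(X)\|_2\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Replacing each activation by a polynomial with error $\epsilon$ can change the output of a layer of width $m$ by $\epsilon\sqrt m$, so the direct approach needs a degree that grows with $m$. We instead add a little Gaussian noise to every neuron and work from the output down. Every layer is a Lipschitz image of the input and the noise, so it is isoperimetric after scaling.

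Suppose the expected output is close to a degree-$k$ polynomial in $h^\ell$. Averaging over the noise in layer $\ell$ turns it into a sum of smooth functions, each depending on at most $k$ coordinates of $z^\ell$. We assign to such a sum $\Psi$ the coefficient functions $c_S(t)=\E\,\partial_S\Psi(t,Z_{-S})$. The key lemma bounds $\E\Psi^2$ by the sum of the \emph{squared} norms of the $c_S$, with a constant depending only on $k$, although the coordinates are dependent. The $c_S$ can be prescribed freely, so we may truncate all their Hermite expansions at once. This produces a polynomial in $h^{\ell-1}$, and the induction continues.

For a perturbed network, the noise is borrowed from the perturbation. For a smooth network, we show that the noise has little effect once the biases are recentered. Complete proofs are in Appendix~\ref{app:learn}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:learn} uses only isoperimetry and the diameter bound. It therefore holds for every $1$-Lipschitz image of a positively curved manifold. One example is the output of a $1$-Lipschitz ReLU generator with spherical latent input, which may have corners, self-intersections and pieces of different dimensions. The theorem also holds for any distribution with density at most $\rho$ relative to such an image, after replacing $\epsilon$ by $\epsilon/\sqrt\rho$ in $k$.
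\end{remark}

\begin{remark}
An exponent that grows as $\epsilon\to0$ is expected. For statistical query algorithms it is already necessary for agnostically learning one neuron under Gaussian inputs~\cite{ggk}.
\end{remark}

\subsection{Hard regimes with positive curvature}

Two of our lower bounds rest on the assumption used in~\cite{dv,kww}.

\begin{assumption}[Local pseudorandom generators]\label{ass:prg}
For every $a>1$ there are an integer $K$ and a predicate $\Pi:\{\pm1\}^K\to\{\pm1\}$ with the following property. Draw a uniform seed $\varsigma\in\{\pm1\}^m$ and $m^a$ independent uniform $K$-tuples $S$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the signs $\Pi(\varsigma_S)$ from independent uniform signs with advantage more than $1/3$ for all large $m$.
\end{assumption}

In the next theorem, inputs are uniform on a manifold that is unknown to the learner, and labels are noiseless. To \emph{learn} means to reach $\err\le10^{-3}$ with probability at least $0.95$. \emph{Polynomial time} means polynomial in $n$ and the widths, including the time to evaluate the hypothesis.

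\begin{theorem}[Hardness]\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] For infinitely many $d$, learning $4$-Lipschitz functions on positively curved manifolds of dimension $d$ in $\R^{O(d)}$ requires $2^{\Omega(d^{1/9})}$ examples.
\item[(b)] Under Assumption~\ref{ass:prg}, no polynomial-time algorithm learns the $\ReLU$ networks in $\mathcal N_{3,4}$ on positively curved manifolds.
\item[(c)] Under Assumption~\ref{ass:prg}, no polynomial-time algorithm learns the smooth networks in $\mathcal N_{3,4}$ on disjoint unions of two positively curved manifolds.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We embed a slightly deformed product of $2$-spheres. The label is an odd function of one factor $u$. The input reveals $u$ up to sign, and it contains many faint copies of $u$, each multiplied by a secret sign that depends on the other factors. The copies are too faint to destroy the curvature bound. The target undoes the signs and adds up the copies. A learner that cannot predict the signs cannot tell $u$ from $-u$. Appendix~\ref{app:hard} has the complete proof.
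\end{proof}

\begin{remark}
The perturbation does not replace the curvature bound. Dilate the manifolds in part~(b) by a large polynomial factor $\Gamma$, so that only $\Ric\ge\Gamma^{-2}$ remains. Multiplying the hidden biases by $\Gamma$ and dividing $v$ by $\Gamma$ preserves the labels. A perturbation now changes the output by only $O(\|\zeta\|/\Gamma)$. The guarantee of Theorem~\ref{thm:learn}(ii) on these manifolds would therefore contradict part~(b).
\end{remark}

\section{Discussion}

Positive Ricci curvature gives a learnable regime that extends far beyond the efficiently sampleable manifolds of~\cite{kww}. It relies on both the geometry and the architecture. Curvature gives a log-Sobolev inequality, the spectral bounds pass it to every layer, and the coordinatewise activations turn it into a low-degree approximation.

The result is an approximation scheme. Its exponent grows quickly with the depth and the norm bound, and we have not optimized it. We do not know whether degree $\poly(B^L/\epsilon)$ suffices for smooth networks, as it does for Gaussian inputs. Our lower bounds use manifolds that depend on the target and are hidden from the learner. The hard union in Theorem~\ref{thm:hard}(c) has components that cannot be told apart efficiently, so it would be useful to find conditions on heterogeneous data that exclude this.

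\appendix

\section{Deferred Proofs: Learnability}\label{app:learn}

\subsection{Auxiliary statements}

We use the following standard facts~\cite[Chapter 5]{bgl}.
\begin{enumerate}
\item[(F1)] Standard Gaussian vectors are isoperimetric. So are pairs of independent isoperimetric vectors, and $1$-Lipschitz images of isoperimetric vectors. (For a nonsmooth map, mollify it and pass to the limit.)
\item[(F2)] If $X$ is isoperimetric and $g$ is $C^1$, then $\operatorname{Var}g(X)\le\E\|\nabla g(X)\|^2$. For $q\ge2$ one also has $\|g(X)-\E g(X)\|_q\le\sqrt q\,\big\|\|\nabla g(X)\|\big\|_q$~\cite{aida}.
\item[(F3)] If $Z\in\R^m$ is centered and isoperimetric, then $\E e^{\langle a,Z\rangle}\le e^{\|a\|^2/2}$. Averaging over $a\sim N(0,I/2)$ gives $\E e^{\|Z\|^2/4}\le2^{m/2}$.
\item[(F4)] For random variables $u$ and $V$, $\E[u^2V]\le\Ent(u^2)+\E u^2\log\E e^V$. If $u$ vanishes outside an event of probability at most $e^{-q}$, then $\Ent(u^2)\ge q\,\E u^2$.
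\end{enumerate}

Call a function \emph{tame} if it is smooth and it and all its derivatives have polynomial growth. For $U\subseteq[m]$ put $w_U(z)=e^{\|z_U\|^2/8}$.

\begin{lemma}[Weighted Poincar\'e inequality]\label{lem:weight}
Let $Z\in\R^m$ be centered and isoperimetric, and let $g$ be tame. With all functions evaluated at $Z$,
\[
\E[w_Ug^2]\le\tfrac32e^{|U|}\,\E g^2+4\,\E\big[w_U\|\nabla g\|^2\big].
\]
\end{lemma}
\begin{proof}
Assume $U\ne\emptyset$. Put $u=g\sqrt{w_U}$, $A=\E[\|Z_U\|^2u^2]$ and $\mathcal E=\E[w_U\|\nabla g\|^2]$. These expectations are finite by (F3). We have $\|\nabla u\|^2\le2w_U\|\nabla g\|^2+\|z_U\|^2u^2/32$. Apply (F4) with $V=\|Z_U\|^2/4$, then (F3) and the log-Sobolev inequality:
\[
A\le8\,\E\|\nabla u\|^2+2|U|\,\E u^2\le16\,\mathcal E+\tfrac14A+2|U|\,\E u^2 .
\]
Hence $A\le\frac{64}3\mathcal E+\frac83|U|\,\E u^2$. Splitting according to whether $\|Z_U\|^2\le8|U|$ gives
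\[
\E u^2\le e^{|U|}\E g^2+\frac{A}{8|U|}\le e^{|U|}\E g^2+\tfrac83\mathcal E+\tfrac13\E u^2,
\]
which rearranges to the claim.
\end{proof}

\subsection{Sums of functions of few coordinates}

Fix a centered isoperimetric $Z\in\R^m$ and an integer $k\ge1$. Let $\mathcal A_k$ be the linear span of the products $\prod_{j\in S}\psi_j(z_j)$ with $|S|\le k$ and each $\psi_j$ tame. The \emph{coefficients} of $\Psi\in\mathcal A_k$ are the functions
\[
c_S[\Psi](t)=\E\,\partial_S\Psi(t,Z_{-S}),\qquad t\in\R^S,\quad|S|\le k .
\]
Here the coordinates in $S$ are overwritten by $t$; we do not condition on them. In particular $c_\emptyset[\Psi]=\E\Psi(Z)$.

Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials for $N(0,4)$. For $g$ on $\R^S$, with coefficients $\hat g(\alpha)$ in the product basis, define
\[
\|g\|_S^2=\sum_{\alpha\in\mathbb N^S}\hat g(\alpha)^2\prod_{j\in S}(1+\alpha_j)^2 .
\]
This is a tensor product Hilbert norm. It is finite for tame $g$, because multiplying $\hat g(\alpha)$ by $\alpha_j$ amounts to applying an Ornstein--Uhlenbeck operator. Cram\'er's inequality~\cite[22.14.17]{as} gives $H_r(t)^2\le1.19\,e^{t^2/8}$ for all $r$. Since $1.19\cdot\pi^2/6<2$, Cauchy--Schwarz shows that a tame function of one variable satisfies
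\begin{equation}\label{eq:eval}
g(t)^2\le2e^{t^2/8}\|g\|_{\{j\}}^2 .
\end{equation}

\begin{lemma}[Key lemma]\label{lem:key}
Every $\Psi\in\mathcal A_k$ satisfies $\displaystyle\E\Psi(Z)^2\le2(30k)^k\sum_{|S|\le k}\|c_S[\Psi]\|_S^2$.
\end{lemma}
\begin{proof}
Let $g_S(z)$ be the function $t\mapsto\partial_S\Psi(t,z_{-S})$. Then $g_S$ is a tame map into a finite-dimensional space with norm $\|\cdot\|_S$. Its mean is $c_S=c_S[\Psi]$, it does not depend on $z_S$, and it vanishes if $|S|>k$. For $j\notin S$, the derivative $\partial_jg_S(z)$ is obtained from $g_{S+j}(z)$ by setting $t_j=z_j$. Applying \eqref{eq:eval} in orthonormal coordinates for $\|\cdot\|_S$ gives
\[
\|\partial_jg_S(z)\|_S^2\le2e^{z_j^2/8}\|g_{S+j}(z)\|_{S+j}^2 .
\]
For $U\subseteq S$ put $I(S,U)=\E[w_U(Z)\|g_S(Z)\|_S^2]$. Apply Lemma~\ref{lem:weight} and the Poincar\'e inequality to each orthonormal coordinate of $g_S$, and sum:
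\begin{align*}
I(S,U)&\le\tfrac32e^{|U|}I(S,\emptyset)+8\sum_{j\notin S}I(S+j,U+j),\\
I(S,\emptyset)&\le\|c_S\|_S^2+2\sum_{j\notin S}I(S+j,\{j\}).
\end{align*}
Let $J(S)=\max_{U\subseteq S}e^{-|U|}I(S,U)$. Since $3e+8e<30$,
\[
J(S)\le\tfrac32\|c_S\|_S^2+30\sum_{j\notin S}J(S+j).
\]
Iterate, starting from $J(\emptyset)=\E\Psi(Z)^2$. Each $S$ is reached in $|S|!$ ways, so $J(\emptyset)\le\frac32\sum_{|S|\le k}30^{|S|}|S|!\,\|c_S\|_S^2$.
\end{proof}

\begin{lemma}[Prescribing coefficients]\label{lem:prescribe}
Let $k'\ge k$, and for each $|S|\le k$ let $p_S$ be a polynomial on $\R^S$ of degree at most $k'-|S|$. Some polynomial $Q\in\mathcal A_k$ of degree at most $k'$ has $c_S[Q]=p_S$ for all $|S|\le k$.
\end{lemma}
\begin{proof}
Start with $Q=0$ and treat the sets $S$ in order of decreasing size. At the step for $S$, add to $Q$ a polynomial $A(z_S)$ with $\partial_SA=p_S-c_S[Q]$. The right side has degree at most $k'-|S|$, so $A$ can be taken of degree at most $k'$. This corrects the coefficient at $S$. It leaves the sets already treated unchanged, since $c_{S'}[A]=0$ unless $S'\subseteq S$.
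\end{proof}

\subsection{Noisy networks}

Let $\T_sg(z)=\E g(z+s\xi)$, with $\xi$ standard Gaussian. Below, all vectors $\xi,\xi'$ are standard Gaussian and independent of everything else.

\begin{proposition}[One layer]\label{prop:layer}
Let $0<s\le1/2$, $0<\epsilon\le1\le M$ and $k\ge1$. Suppose $Z=z+s\xi$ is isoperimetric, and let $h=\sigma(Z+s\xi')$ with $1$-Lipschitz activations. Let $G$ be a polynomial of degree at most $k$ with $[G]_h\le M$. Then for some
\[k'\le Cs^{-2}\big(k\log(k/s)+\log(M/\epsilon)\big)\]
there is a polynomial $G'$ of degree at most $k'$ with
\[
\big\|\E[G(h)\mid z]-G'(z)\big\|_2\le\epsilon,\qquad[G']_z\le s^{-k'}\big(\|G(h)\|_2+\epsilon\big).
\]
\end{proposition}
\begin{proof}
By shifting the activations we may assume $\E z=0$. Put $Y=Z+s\xi'$ and $\Psi=\T_s(G\circ\sigma)$. Expanding $G$ into monomials shows that $\Psi\in\mathcal A_k$ and that $c_S[\Psi]=\T_s\varphi_S$, where
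\[
\varphi_S(t)=\E\big[(\partial_SG)(\sigma(t),h_{-S})\big]\prod_{j\in S}\sigma_j'(t_j).
\]

\emph{Size of the coefficients.} Let $M_S^2=\sum_{\operatorname{supp}\alpha=S}\E(\partial^\alpha G(h))^2/\alpha!$, so that $\sum_SM_S^2\le M^2$. Taylor's formula reads
\[
(\partial_SG)(\sigma(t),h_{-S})=\sum_{\beta\in\mathbb N^S,\ |\beta|\le k}\frac{\partial^\beta\partial_SG(h)}{\beta!}\,(\sigma(t)-h_S)^\beta .
\]
We have $(\beta+1_S)!\le2^k\beta!$ and $\|\sigma(t)-h_S\|\le\|t-Y_S\|$. Cauchy--Schwarz, first in $\beta$ and then in the expectation, gives
\[
\varphi_S(t)^2\le2^kM_S^2\,\E\sum_{r\le k}\frac{\|t-Y_S\|^{2r}}{r!}\le48^kM_S^2\,\E e^{\|t-Y_S\|^2/24}.
\]
Now draw $t\sim N(0,(4+s^2)I)$ independently. The vector $(t-Y_S)/\sqrt6$ is centered and isoperimetric, because $5+2s^2\le6$. By (F3), $\E\varphi_S(t)^2\le70^kM_S^2$.

\emph{Truncation.} The operator $\T_s$ maps the $r$-th orthonormal Hermite polynomial for $N(0,4+s^2)$ to $\rho^rH_r$, where $\rho^2=4/(4+s^2)\le e^{-s^2/5}$. Let $p_S$ be the part of total degree at most $D$ in the Hermite expansion of $c_S[\Psi]$. Then
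\[
\|c_S[\Psi]-p_S\|_S^2\le70^kM_S^2\sup_{r>D}(1+r)^{2k}e^{-rs^2/5}\le70^kM_S^2\,(20k/s^2)^{2k}e^{-Ds^2/10}.
\]
Lemma~\ref{lem:prescribe} gives a polynomial $Q\in\mathcal A_k$ of degree at most $k'=D+k$ with coefficients $p_S$. By Lemma~\ref{lem:key},
\[
\|\Psi(Z)-Q(Z)\|_2^2\le2(2100k)^k(20k/s^2)^{2k}M^2e^{-Ds^2/10}.
\]
This is at most $\epsilon^2$ for some $D$ for which $k'$ obeys the stated bound.

\emph{Conclusion.} Put $G'=\T_sQ$. Since $\E[G(h)\mid z]=\T_s\Psi(z)$, the first claim follows from Jensen's inequality. Parseval's identity for the Hermite expansion in $\xi$ gives
\[
\sum_\alpha\frac{s^{2|\alpha|}}{\alpha!}\,\E(\partial^\alpha G'(z))^2=\E Q(Z)^2 .
\]
The second claim follows, as $\|Q(Z)\|_2\le\|\Psi(Z)\|_2+\epsilon\le\|G(h)\|_2+\epsilon$.
\end{proof}

The \emph{$s$-noisy version} of a network uses $h^\ell=\sigma(z^\ell+s\xi_\ell+s\xi'_\ell)$ in every hidden layer.

\begin{proposition}[All layers]\label{prop:noisy}
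Let $X$ be isoperimetric and $0<s\le2^{-L}$. Let $F$ be the output on $X$ of an $s$-noisy network with $1$-Lipschitz activations, $\|W_\ell\|\le1/\sqrt2$ and $\|v\|\le1$. For $k=\lceil(C/s)^{3L}\rceil$ there is a polynomial $P$ of degree at most $k$ with
\[
\|F-P(X)\|_2\le3s,\qquad[P-\E F]_X\le2s^{-k}.
\]
\end{proposition}
\begin{proof}
Since $\frac12+2s^2\le1$, induction and (F1) show that every $z^\ell+s\xi_\ell$ and every $h^\ell$ is isoperimetric. In particular $\operatorname{Var}F\le1$. Put $u_\ell=\E[F\mid h^\ell]-\E F$, so that $\|u_\ell\|_2\le1$. For $\ell=L,\dots,0$ we construct polynomials $G_\ell$ of degree at most $k_\ell=\lfloor(C/s)^{3(L-\ell)}\rfloor$ with
\[
\|u_\ell-G_\ell(h^\ell)\|_2\le(L-\ell)s/L,\qquad[G_\ell]_{h^\ell}\le2s^{-k_\ell}.
\]
Start with $G_L(h)=v^\top h+b_{L+1}-\E F$, for which $[G_L]_{h^L}^2\le2$. Given $G_\ell$, apply Proposition~\ref{prop:layer} with $\epsilon=s/L\ge s^2$, and set $G_{\ell-1}(h)=G'(W_\ell h+b_\ell)$.

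The layers form a Markov chain, so $u_{\ell-1}=\E[u_\ell\mid h^{\ell-1}]$. The error bound then follows from Jensen's inequality. Composition with an affine contraction does not increase the Frobenius norm of any derivative tensor, so $[G_{\ell-1}]_{h^{\ell-1}}\le[G']_{z^\ell}\le(1+s)s^{-k'}$. Finally, since $L\le\log_2(1/s)$, there is an absolute constant $C_1$ such that
\[
k'\le C_1s^{-2}k_\ell\log(k_\ell/s)\le6C_1s^{-2}k_\ell\log^2(C/s)\le(C/s)^3k_\ell,
\]
provided $C^2\ge6C_1$. This completes the induction.

Take $P=G_0+\E F$, which is within $s$ of $\E[F\mid X]$. For fixed $X$, the squared Lipschitz constant of $F$ in the noise is at most $2s^2\sum_{i\ge0}2^{-i}=4s^2$. The Gaussian Poincar\'e inequality gives $\|F-\E[F\mid X]\|_2\le2s$.
\end{proof}

\paragraph{Normalization.}
Put $\Lambda=(2B)^{L+1}$. For $f\in\mathcal N_{L,B}$, divide layer $\ell$ by $(2B)^\ell$ and replace its activations by $t\mapsto(2B)^{-\ell}\sigma((2B)^\ell t)$. This represents $\bar f=f/\Lambda$ by a network with $1$-Lipschitz activations and $\|W_\ell\|,\|v\|\le1/2$. If $f$ is smooth, the new activations have $|\sigma''|\le\Lambda$. An $\eta$-perturbation of $f$ perturbs layer $\ell$ of $\bar f$ with standard deviation $\eta_\ell=\eta(2B)^{-\ell}$.

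We will always have $s\le1/(4\Lambda)$. The degree in Proposition~\ref{prop:noisy} satisfies $k\ge s^{-2}$, so
\begin{equation}\label{eq:kk}
4\Lambda s^{-k}\le k^k .
\end{equation}

\subsection{Perturbed networks}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(ii)]
We may assume $\eta\le\eta_0:=\epsilon/(\Lambda\sqrt{8\log(1/\delta)})$. Otherwise, write the perturbation as an $\eta_0$-perturbation plus an independent one, and condition on the latter. Put $s=\min(\eta,\epsilon/12)/\Lambda$. The degree $k$ of Proposition~\ref{prop:noisy} then has the required form.

We treat the perturbation as part of the input. Give $\bar f$ extra independent inputs $\omega_\ell\sim N(0,\beta_\ell^2I)$, where $\omega_\ell$ has the dimension of layer $\ell$. Carry $\omega_\ell$ through layers $1,\dots,\ell-1$ by identity neurons with weight $1/2$, and add it with weight $1/2$ to $z^\ell$. The enlarged weight matrices have the form $[\,W_\ell\ \ \frac12I\,]\oplus\frac12I$, so their norms are at most $1/\sqrt2$.

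In the $s$-noisy version of this network, the original neurons receive centered Gaussian offsets that are independent of each other and of $X$. In layer $\ell$ their variance is
\[
4^{-\ell}\beta_\ell^2+2s^2\sum_{i=0}^{\ell-1}4^{-i}.
\]
As $2s\le\eta_\ell\le2^{-\ell}$, some $\beta_\ell\in[0,1]$ makes this equal to $\eta_\ell^2$. Then $(X,\omega)$ is isoperimetric, and the output is $F=\bar f_\zeta(X)$, where $\zeta$ is a standard Gaussian vector determined by $\omega$ and the noise.

Let $P(x,\omega)$ be the polynomial from Proposition~\ref{prop:noisy}. By Markov's inequality, with probability at least $1/2$ over $\omega$ and the noise,
\[
\|\bar f_\zeta(X)-P(X,\omega)\|_2\le6s\quad\text{and}\quad[P(\cdot,\omega)-\E F]_X\le4s^{-k},
\]
where the norms average over $X$ only. Let $\Phi(\zeta)$ be the $L^2$ distance from $f_\zeta$ to $\mathcal P_k(X)$. Multiplying by $\Lambda$ and using \eqref{eq:kk}, we get $\Phi\le\epsilon/2$ with probability at least $1/2$. The function $\Phi$ is $\Lambda\eta$-Lipschitz, because $\zeta\mapsto f_\zeta(x)$ is for every $x$. Gaussian concentration about the median gives
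\[
\mathbb P[\Phi\ge\epsilon]\le\exp\big(-\epsilon^2/(8\Lambda^2\eta^2)\big)\le\delta .\qedhere
\]
\end{proof}

\subsection{Smooth networks}

Noise of size $s$ can shift the mean of a later neuron by about $s^2\sqrt m$ when the width is $m$. We remove this shift by changing the biases. A few neurons in a wide layer may still have large errors. The next lemma shows that a backpropagated gradient cannot concentrate on them. We write $\odot$ for the coordinatewise product.

\begin{lemma}\label{lem:deloc}
Let $\Omega$ be isoperimetric, $q,q'\ge2$ and $\theta>0$. Let $a$ and $r$ be $C^1$ maps into $\R^m$ such that, everywhere and for every $p$,
\[
\|a\|\le1,\qquad\|\nabla a\|_F\le\Lambda,\qquad|r_p|\le2,\qquad\|\nabla r_p\|\le2\Lambda .
\]
If $\|r_p(\Omega)\|_{q'}\le\theta$ for every $p$, then $\big\|\|(a\odot r)(\Omega)\|\big\|_q\le3\theta+3\Lambda q/\sqrt{q'}$.
\end{lemma}
\begin{proof}
Choose a $1$-Lipschitz $C^1$ function $\chi$ that vanishes on $[-e\theta,e\theta]$ and has $|\chi(t)-t|\le3\theta$. Put $u_p=a_p\chi(r_p)$. Then $\|a\odot r\|\le3\theta+\|u\|$ and $\|\nabla u\|_F\le4\Lambda$. By Markov's inequality, $u_p(\Omega)\ne0$ with probability at most $e^{-q'}$.

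The map $g=\|u\|^{q/2-1}u$ is $C^1$, and $\|\nabla g\|_F\le2\Lambda q\|u\|^{q/2-1}$. Apply (F4) and the log-Sobolev inequality to each $g_p$, and sum:
\[
q'\,\E\|u\|^q\le2\,\E\|\nabla g\|_F^2\le8\Lambda^2q^2\,\E\|u\|^{q-2}.
\]
H\"older's inequality now gives $\big\|\|u\|\big\|_q\le\sqrt8\,\Lambda q/\sqrt{q'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(i)]
Let $z^\ell$ be the preactivations of $\bar f$, with $z^{L+1}=\bar f$ and $W_{L+1}=v^\top$. Consider an $s$-noisy network with the same weights and activations. Let $\tilde z^\ell$ be its preactivations, noise included, and let $\tilde z^{L+1}=F$ be its output. Choose its biases, one layer after another, so that $\E\tilde z^\ell=\E z^\ell$ for all $\ell\le L+1$.

All these vectors are $1$-Lipschitz $C^2$ functions of the isoperimetric vector $\Omega$ formed by $X$ and the noise. We claim that for $\ell\le L+1$,
\begin{equation}\label{eq:stable}
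q\ge12\Lambda L\ \text{ and }\ s\le q^{-7^\ell}\quad\Longrightarrow\quad\|\tilde z_j^\ell-z_j^\ell\|_q\le1/q\ \text{ for all }j .
\end{equation}

We use induction on $\ell$. The difference $\Delta=\tilde z^\ell_j-z^\ell_j$ has mean zero, and its gradient in the noise has norm at most $2s$. Let $D_i=\operatorname{diag}\sigma'(z^i)$ and $r^i=\sigma'(\tilde z^i)-\sigma'(z^i)$. Define $a^{\ell-1}=W_\ell^\top e_j$ and $a^{i-1}=W_i^\top D_ia^i$. Telescoping the two products of Jacobians gives
\[
\nabla_x\Delta=\sum_{i=1}^{\ell-1}\Big(\frac{\partial\tilde z^i}{\partial x}\Big)^{\!\top}(a^i\odot r^i),\qquad\text{so}\qquad\|\nabla_x\Delta\|\le\sum_{i=1}^{\ell-1}\|a^i\odot r^i\| .
\]
We have $\|a^i\|\le1$ and $\|\nabla a^{i-1}\|_F\le\frac12(\Lambda+\|\nabla a^i\|_F)$. Since $a^{\ell-1}$ is constant, $\|\nabla a^i\|_F\le\Lambda$ for all $i$. Also $|r^i_p|\le2$ and $\|\nabla r^i_p\|\le2\Lambda$. The induction hypothesis applies with $q'=q^7$ and gives $\|r_p^i\|_{q'}\le\Lambda q^{-7}$. By (F2) and Lemma~\ref{lem:deloc},
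\[
\|\Delta\|_q\le\sqrt q\,\big(2s+3\Lambda L(q^{-7}+q^{-5/2})\big)\le1/q .
\]
This proves \eqref{eq:stable}. For $\ell=1$ the sums are empty.

Take $q=\max(12\Lambda L,2\Lambda/\epsilon)$ and $s=q^{-7^{L+1}}$. Let $P$ be the polynomial of Proposition~\ref{prop:noisy}, whose degree bound is $k=(2B/\epsilon)^{2^{O(L)}}$. Then $\|f(X)-\Lambda P(X)\|_2\le\Lambda(1/q+3s)\le\epsilon$, and $\Lambda P\in\mathcal P_k(X)$ by \eqref{eq:kk}.
\end{proof}

\subsection{The learning algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $X$ be uniform on $\M$. Let $P=a+P_0$, with $[P_0]_X\le k^k$, be the approximation of $f$ or $f_\zeta$ from Theorem~\ref{thm:approx}. If $\err(P)>R$, replace $P$ by $0$, which has smaller error. Otherwise $\|P(X)\|_2\le2R$, and so $|a|\le2R+k^k$.

Some $x_*\in\M$ has $|P_0|_{x_*}\le k^k$. Every polynomial $Q$ of degree at most $k$ satisfies $|\langle u,\nabla\rangle Q|_{x_*}\le\sqrt k\,\|u\|\,|Q|_{x_*}$. By Taylor's formula and the diameter bound, every $x_0\in\M$ satisfies
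\[
|P|_{x_0}\le|a|+k^k\sum_{r\le k}\frac{(\pi\sqrt{kd})^r}{r!}\le A:=R\,(kd)^{Ck}.
\]

The algorithm takes its first input as $x_0$. On the remaining examples it minimizes the empirical squared loss over polynomials of degree at most $k$ with $|\cdot|_{x_0}\le A$. This is the ball of radius $A$ in the Hilbert space with reproducing kernel
\[
\kappa(x,x')=\sum_{r\le k}\frac{\langle x-x_0,x'-x_0\rangle^r}{r!},\qquad\kappa(x,x)\le\kappa_0:=e(\pi^2d)^k\ \text{ on }\M .
\]
The minimization is a convex program in the Gram matrix, and takes time $n\cdot\poly(T)$. By the Rademacher bound for such balls~\cite{bm}, with probability at least $1-\delta$ the empirical and true squared losses differ by at most $CA^2\kappa_0\sqrt{\log(2/\delta)/T}$ throughout the ball.

So $T=R^4(kd)^{O(k)}\epsilon^{-4}\log(2/\delta)$ examples give $\err(\hat g)^2\le\err(P)^2+\epsilon^2$. Then $\err(\hat g)$ exceeds the error of the network by at most $2\epsilon$. Now halve $\epsilon$ and $\delta$. Since $k\ge1/\epsilon$ and $d\ge2$, we have $(kd)^{O(k)}\epsilon^{-4}\le d^{O(k^2)}$, and this exponent has the same form as $k$.
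\end{proof}

\section{Deferred Proofs: Hardness}\label{app:hard}

\subsection{A manifold with a hidden sign}

We construct manifolds with $\Ric\ge1/4$. Shrinking them by a factor of $2$ gives $\Ric\ge1$ and doubles Lipschitz constants and first-layer weights.

Fix integers $K\ge1$ and $r\ge2$. Let $\mathcal B=(S^2)^K$ be a product of unit spheres, which has $\Ric=1$. For $w\in\mathcal B$, let $p_1,\dots,p_K\in[-1,1]$ be the heights of its factors. Cut $[-1,1]$ into $r$ equal intervals, and let $I(w)\in[r]^K$ list the intervals that contain the heights. For uniform $w$ the heights are independent and uniform, so $I(w)$ is uniform.

Choose a smooth $\chi:\R\to[0,1]$ that vanishes within $1/(4Kr)$ of the interval endpoints, equals $1$ at distance at least $1/(2Kr)$ from them, and has $|\chi'|\le CKr$ and $|\chi''|\le C(Kr)^2$. Put $\theta(w)=\frac\pi2\prod_i\chi(p_i)$. Then $\theta=\pi/2$ on at least half of $\mathcal B$.

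Let $\gamma\le c(Kr)^{-4}$ be the reciprocal of an integer. We use two settings:
\[
\mathcal U=S^2,\quad N=\gamma^{-2}\qquad\text{or}\qquad\mathcal U=\{\pm e_1\}\subset S^2,\quad N=\gamma^{-4}.
\]
Given $\phi:[r]^K\to\{\pm1\}$ and $\lambda\ge0$, map $(u,w_1,\dots,w_N)\in\mathcal U\times\mathcal B^N$ to
\begin{equation}\label{eq:embed}
x=\bigg(\Big(w_j,\ \ \gamma\,\varepsilon_j\sin\theta_j\;u,\ \ \gamma\cos\theta_j\;\frac{uu^\top}{\sqrt2}\Big)_{j\le N},\ \ \lambda u\prod_{j\le N}\cos\theta_j\bigg),
\end{equation}
where $\theta_j=\theta(w_j)$ and $\varepsilon_j=\phi(I(w_j))$. The map is smooth, because $\theta$ vanishes near the discontinuities of $I$. Call its image $\M_\phi$.

One coordinate of $x$ is $t_j=\gamma\varepsilon_ju_1\sin\theta_j$. It satisfies $|t_j|\le\gamma$ and vanishes when $\theta_j=0$. The label is
\begin{equation}\label{eq:label}
y=\frac{u_1}N\sum_j\sin\theta_j=\frac1{\gamma N}\sum_j\phi(I(w_j))\,t_j .
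\end{equation}
Finally, put $\Theta(w)=\gamma\int_0^{\theta(w)}(\cos^2t+\frac12\sin^2t)^{1/2}dt$. Let $\nu$ be the probability measure on $\mathcal B$ with density proportional to $\varrho=(1+\|\nabla\Theta\|^2)^{1/2}$.

\begin{lemma}\label{lem:manifold}
We have $1\le\varrho\le2$. For small enough $\lambda>0$, $\M_\phi$ is an embedded closed manifold with $\Ric\ge1/4$. It has one component in the first setting and two in the second. Up to total variation $2^{-\Omega(N)}$, a uniform labeled example is generated by drawing $u$ uniformly, drawing the $w_j$ independently from $\nu$, and using \eqref{eq:embed} and \eqref{eq:label} with $\lambda=0$.
\end{lemma}
\begin{proof}
First let $\lambda=0$. The norms of $u$ and $uu^\top$ are constant, and $\|d(uu^\top)\|_F^2=2\|du\|^2$. So the pullback metric is the product metric
\[
N\gamma^2\|du\|^2+\sum_j\big(\|dw_j\|^2+d\Theta(w_j)^2\big).
\]
The first factor is a unit sphere in the first setting and is absent in the second. Each other factor is the graph of $\Theta$ in $\mathcal B\times\R$, with normalized volume $\nu$.

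The gradient and the Hessian of $\Theta$ have norm at most $\alpha=C\gamma K^3r^2$. For a unit tangent vector $e$ of the graph, with unit normal $\mathbf n$ and second fundamental form $\mathrm{II}$, the Gauss equation gives
\[
\Ric(e,e)=\overline{\Ric}(e,e)-\overline{\sec}(e,\mathbf n)+\operatorname{tr}(\mathrm{II})\,\mathrm{II}(e,e)-\|\mathrm{II}(e,\cdot)\|^2,
\]
where bars refer to $\mathcal B\times\R$. Here $\overline{\Ric}(e,e)\ge1-\alpha^2$, $\overline{\sec}(e,\mathbf n)\le\alpha^2$ and $\|\mathrm{II}\|\le\alpha$. For small $c$ we get $\Ric\ge1-(2K+3)\alpha^2\ge1/2$ and $\varrho\le2$.

By compactness, a small enough $\lambda>0$ keeps $\Ric\ge1/4$ and changes the normalized volume by at most $2^{-N}$ in total variation. The immersion is then injective. Indeed, $x$ contains the $w_j$. If some $\theta_j>0$, then $u$ is determined by the $j$-th block, and otherwise it is determined by the last block.

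The last block vanishes as soon as some $\theta_j=\pi/2$. Since $\nu(\theta=\pi/2)\ge1/4$, this fails with probability at most $(3/4)^N$.
\end{proof}

\subsection{From a learner to a test}

Suppose a learner uses $T=2^{o(N)}$ examples, and we are given $(T+1)N$ pairs $(w,\varepsilon)$ with the $w$ drawn independently from $\nu$. Split them into groups of $N$. From each group and a fresh uniform $u$, form $x$ by \eqref{eq:embed} with $\lambda=0$, and $y$ by the first expression in \eqref{eq:label}. This does not require knowing $\phi$. Train on $T$ of these examples, and \emph{accept} if $\hat g(x)\,y>0$ on the last one.

\begin{lemma}\label{lem:test}
If the signs $\varepsilon$ are independent and uniform, the test accepts with probability at most $1/2$. If $\varepsilon=\phi(I(w))$ and the learner learns \eqref{eq:label} on $\M_\phi$, it accepts with probability at least $0.89-o(1)$ as $N\to\infty$.
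\end{lemma}
\begin{proof}
In the first case, negate $u$ and all the signs of the last example. This preserves their joint law, fixes $x$ and negates $y$.

In the second case, Lemma~\ref{lem:manifold} shows that the examples are jointly within $o(1)$ of true examples in total variation. The learner fails with probability at most $0.05$. If it succeeds, Markov's inequality gives $|\hat g(x)-y|\ge0.01$ with probability at most $0.01$. Also $|u_1|\ge1/20$ with probability at least $0.95$, and $\frac1N\sum_j\sin\theta_j\ge1/5$ with probability $1-o(1)$. These two events give $|y|\ge0.01$. A union bound finishes the proof.
\end{proof}

\subsection{Sample lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Use the first setting with $r=2$, $\gamma^{-1}=O(K^4)$ and $K\to\infty$. Then $d=2KN+2=O(K^9)$ and $n=O(d)$.

Let $\tilde\phi(w)=\phi(I(w))\min(1,4Kr\,\tau(w))$, where $\tau$ is the least distance from a height to an endpoint. Extend $\tilde\phi$ by zero when a height leaves $[-1,1]$. This function is $4Kr$-Lipschitz and equals $\phi(I(w))$ wherever $\theta>0$. Let $\bar t_j$ be $t_j$ clipped to $[-\gamma,\gamma]$. On $\M_\phi$ the label equals $\gamma\sum_j\tilde\phi(w_j)\bar t_j$. Each summand is $2$-Lipschitz in its own block, and $\gamma\sqrt N=1$. So this function is $2$-Lipschitz, and $4$-Lipschitz after shrinking.

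Choose $\phi$ uniformly at random, and suppose $T\le2^{K/3}$. Each value of $I$ has $\nu$-probability at most $2^{1-K}$. Hence the $(T+1)N$ values $I(w)$ are distinct with probability $1-o(1)$, and in that case the signs $\phi(I(w))$ are independent and uniform. The two bounds in Lemma~\ref{lem:test} then contradict each other.
\end{proof}

\subsection{Cryptographic hardness reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b) and (c)]
Fix a predicate $\Pi$ on $K$ bits. For a seed of length $m$, put $r=\lfloor m/K\rfloor$ and arrange $Kr$ of its bits in an array $(\varsigma_{i,b})_{i\le K,\,b\le r}$. Define
\[
\phi(I)=\Pi(\varsigma_{1,I_1},\dots,\varsigma_{K,I_K}),\qquad\gamma=r^{-9}.
\]
We take $r$ large in terms of $K$. Let $g_i:\R\to[-1,1]$ equal $\varsigma_{i,b}$ on the part of the $b$-th interval where $\chi>0$. If $\psi(1)=1$ and $\psi$ vanishes on $(-\infty,-1]$, then
\[
\tilde\phi(w)=\sum_{\beta\in\{\pm1\}^K}\Pi(\beta)\,\psi\Big(\sum_i\beta_ig_i(p_i)-K+1\Big)
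\]
equals $\phi(I(w))$ wherever $\theta>0$. The networks below treat the $N$ blocks separately, so their hidden weight matrices are block diagonal.

\emph{The network for (b).} Use the first setting. Take $\psi=\ReLU$, and take $g_i$ piecewise linear with $O(r)$ breakpoints and slopes $O(Kr)$. Then $\tilde\phi$ is a $\ReLU$ network with two hidden layers, whose three matrices have norm $O_K(r^{3/2})\le r^3$. Divide each by $r^3$ and rescale the biases. By homogeneity, this computes $\gamma\tilde\phi$ with norms at most $1$.

Carry $t_j$ alongside as the pair $\ReLU(\pm t_j)$. Four neurons in a third hidden layer compute
\[
\tfrac12\big(|t_j+\gamma\tilde\phi(w_j)|-|t_j-\gamma\tilde\phi(w_j)|\big)=\phi(I(w_j))\,t_j .
\]
This identity holds because either $t_j=0$, or $\tilde\phi(w_j)=\phi(I(w_j))$ and $|t_j|\le\gamma$. Summing with weight $\gamma$ gives \eqref{eq:label}. After shrinking, the four norms are at most $2\sqrt2$, $1$, $\sqrt{12}$ and $1$.

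\emph{The network for (c).} Use the second setting. Take $g_i$ smooth with $|g_i'|,|g_i''|\le C(Kr)^2$, and take $\psi\in C^2$ with $|\psi'|,|\psi''|\le4$. The first layer applies the activation $r^{-3}g_i$ to $p_i$. The second layer has weights $\pm1/r$ and activation $t\mapsto r^{-8}\psi(r^4t)$. Combining its outputs with weights $\Pi(\beta)/r$ gives $\gamma\tilde\phi$.

Carry $t_j$ alongside by identity neurons. The third layer has preactivations $t_j\pm\gamma\tilde\phi(w_j)$ and a smooth activation equal to $t^2/4$ on $[-1,1]$. The difference of its two outputs is $\gamma t_j\tilde\phi(w_j)$. Summing with weight $N^{-1/2}$ gives \eqref{eq:label}, because $\gamma N^{-1/2}=1/(\gamma N)$. After shrinking, all norms are at most $2$, so this is a smooth network in $\mathcal N_{3,4}$.

\emph{The reduction.} In both cases $n$ and the widths are at most $r^{37}$ for large $r$, whatever $K$ is. A polynomial-time learner therefore uses $T\le r^{a_0}$ examples, with $a_0$ independent of $K$. Take $K$ and $\Pi$ from Assumption~\ref{ass:prg} with $a=a_0+37$.

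Given the $m^a$ tuples and their signs, keep those whose $i$-th index lies in the $i$-th row of the array for every $i$. A kept tuple gives a uniform $I\in[r]^K$. Draw $w$ uniformly subject to $I(w)=I$, and retain it with probability $\varrho(w)/2$. The retained points are independent with law $\nu$. Each tuple is retained with probability $\Omega_K(1)$, so with probability $1-o(1)$ we obtain the $(T+1)N\le2r^{a_0+36}$ pairs that the test needs. Real numbers are generated to the polynomial precision that the learner reads, and the learner is stopped at its time bound.

The signs equal $\phi(I(w))$ in the pseudorandom case and are independent and uniform otherwise. By Lemma~\ref{lem:test}, this polynomial-time test has advantage at least $0.39-o(1)>1/3$, contradicting Assumption~\ref{ass:prg}.
\end{proof}

\end{document}
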